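# A Square-Root Storage Threshold for the Complexity of Multi-stage Optimal Power Flow under Memoryless $N-1$ Disruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Operating a distribution network with $n$ batteries under random $N-1$ disruptions is a multi-stage stochastic program whose state has dimension at least $n$. We ask how much the batteries must be enlarged before an efficiently computable policy can match the optimal cost of the original system. We show that the critical factor is $n^{1/2+o(1)}$ for instances with data polynomial in $n$, memoryless failures, bounded recovery times and no ramping limits between stages.

Under these assumptions, one semidefinite program yields a safeguarded affine policy that costs at most $\varepsilon$ more than the original optimum. It uses batteries larger by $\sqrt n$ times a logarithmic factor and relaxes no other constraint. For rational polyhedral data it is computed in time polynomial in the input size and $\log(1/\varepsilon)$. A randomized version handles explicitly listed discrete recovery options, such as repair crew assignments.

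Conversely, for every fixed $\eta>0$, estimating the optimal cost remains PSPACE-hard when an enlargement factor $n^{1/2-\eta}$ is allowed. This holds on radial networks with linearized power flow, lossless batteries and a single unreliable generator. The hard instances use tight voltage bounds and net demands of both signs.

## 1 Introduction

Energy stored in batteries lets a distribution network ride through the loss of a line or a generator. Energy spent on one outage is missing at the next, so dispatch must account for the whole sequence of failures. Yang and Nagarajan (2022) formulate this task as a multi-stage convex program with a random number of stages of random length. They solve it by a variant of stochastic dual dynamic programming (SDDP) (Pereira and Pinto 1991) and give an asymptotic convergence analysis. Among the questions they leave open are scaling to large networks and long horizons, handling failures too rare to appear in samples, and adding discrete repair decisions. All three turn on whether near-optimal policies can be computed efficiently when there are many batteries.

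Existing guarantees do not settle this. General iteration bounds for SDDP are exponential in the state dimension (Lan 2022), including recent bounds that are polynomial in the horizon (Leclère 2026). The first-order method of Zhang and Jaillet (2025) avoids this dependence, but its bound is exponential in the horizon or in the inverse accuracy. Online control of storage networks is efficient, with a guaranteed error per period that accumulates over the horizon (Qin et al. 2014).

Affine policies are a common compromise (Kanoria et al. 2011, Bienstock et al. 2016). Their loss can be bounded instance by instance (Kuhn et al. 2011), and square-root approximation ratios are known for two-stage robust problems (Bertsimas and Goyal 2012). On the negative side, two-stage programs are #P-hard (Dyer and Stougie 2006, Hanasusanto et al. 2016). Dyer and Stougie also prove PSPACE-hardness for multi-stage problems in which decisions alter the probabilities. Halman et al. (2018) study the complexity of operating a single storage device.

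We measure approximation in installed storage. A policy has *reserve* $\beta$ if it may operate each battery up to $\beta$ capacities above or below its original range. The benchmark is the optimal non-anticipative policy without reserve. We obtain three results.

- **An algorithm (Theorem 4 and Corollary 5).** Suppose that failures are memoryless with rate at most $\lambda$, that outages last at most $\tau$ periods with $\lambda\tau=O(1)$, and that only the batteries link different stages. Then reserve $O(\tau\sqrt n\log(N\bar C/\varepsilon))$ suffices to come within $\varepsilon$ of the benchmark. Here $N$ is the model size and $\bar C$ bounds the cost of a stage. No scenarios are sampled, and the running time is polynomial for rational polyhedral data.
- **Discrete recourse (Theorem 6).** The same guarantee holds when each stage offers an explicit list of discrete options, each with its own polyhedral dispatch problem.
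- **A matching exponent (Theorem 8).** With reserve $n^{1/2-\eta}$, the problem is PSPACE-hard within the model of Yang and Nagarajan, with exogenous and independent failures. On the same instances the algorithm needs reserve $O(\sqrt n\log n)$.

Several ingredients are borrowed. Moment relaxations of stochastic control and their duals appear in Savorgnan et al. (2009) and Wang et al. (2015). Multiplying constraints by variable bounds is the lifting step of Lovász and Schrijver (1991). The use of weak linear feedback, and the rounding in Section 3.3, follow the self-balancing walk of Alweiss et al. (2021). The reduction uses the interactive proof for PSPACE (Shamir 1992, Shen 1992) and a Hadamard amplification in the spirit of Charikar et al. (2011). What we add is a rounding of the moment relaxation that loses essentially no cost over an arbitrary horizon, and a hardness construction that survives almost the same reserve.

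Section 2 states the model. Section 3 develops and analyzes the algorithm. Section 4 proves hardness, and Section 5 concludes.

## 2 Problem Formulation

**Nomenclature**

| Symbol | Meaning |
|---|---|
| $n,\ T$ | number of batteries and of time periods |
| $t\in\{0,\dots,T\}$ | node: $t$ periods have elapsed and no recovery is in progress |
| $\mathcal S_t$ | finite set of stages that can start at node $t<T$ |
| $s^+,\ q_s$ | end node of stage $s$, and its positive probability given its start node |
| $\pi_t,\ \pi_s$ | probability of visiting $t$, and $\pi_s=\pi_tq_s$ for $s\in\mathcal S_t$ |
| $\mathcal A_s$ | feasible actions in stage $s$ |
| $c_s^\top a,\ D_sa$ | cost of action $a$, and the net change in charge it causes |
| $w\in\mathbb R^n$ | state of charge, in units of each battery's original capacity |

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the $L_p$ norm of a random variable.

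The network model is that of Yang and Nagarajan (2022). Buses form a tree. In each period, active and reactive power balance at every bus, up to mismatch variables that are penalized in absolute value. A line from $i$ to $j$ satisfies
$$
V_j=V_i-2(R_{ij}P_{ij}+X_{ij}Q_{ij}),\qquad P_{ij}^2+Q_{ij}^2\le W_{ij}^2. \tag{1}
$$
Squared voltages $V_i$ and generator outputs lie in given intervals, and generation costs are convex quadratic. Each battery has an apparent power limit. Its output is at most a concave piecewise linear function of the energy withdrawn. A failed line or generator is removed for a recovery time that is known when it fails, and nothing else fails in the meantime.

We describe time as follows. At node $t$, a stage $s\in\mathcal S_t$ is drawn and revealed. It is either one period without a failure or one entire outage. The operator chooses $a\in\mathcal A_s$, which specifies the dispatch for all periods of the stage, and pays $c_s^\top a$. The system then moves to node $s^+$ with charge $w+D_sa$. The initial charge $w_0\in[0,1]^n$ is given. We assume:

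**A.1** The stage drawn at a node is independent of the history. Every stage has length at most $\tau$, and the length is one with probability at least $e^{-\lambda}$. The product $\lambda\tau$ is bounded by a fixed constant.

**A.2** Different stages are linked only through $w$.

**A.3** Each $\mathcal A_s$ is compact and is defined by finitely many constraints $Aa\in\mathcal C$, where $\mathcal C$ is a closed convex subset of $\mathbb R^k$ with $k\le3$.

**A.4** Stage costs lie in $[0,\bar C]$, where $\bar C\ge1$. During a stage, no coordinate of $w$ moves by more than one from its value at the start of the stage. Every stage has a known *idle* action that keeps $w$ constant.

Assumption A.1 covers the discretized exponential failure law in the experiments of Yang and Nagarajan. With $\tau=1$ it covers all stagewise independent data of finite support. Assumption A.2 is a real restriction. It holds when ramp rates are at least the generator capacities, as in their 13-bus data.

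Assumption A.3 allows linear constraints, the discs in (1) and epigraphs of quadratic generation costs. The movement bound in A.4 is automatic for any policy that respects the original capacities. The mismatch variables provide an idle action. Converter ratings are treated as data.

**Definition 1.** A policy has *reserve* $\beta$ if it keeps $w\in[-\beta,1+\beta]^n$ in every period and every scenario. Let $z_\beta$ be the infimum of the expected cost over all non-anticipative, possibly randomized, policies with reserve $\beta$.

Thus $z_0$ is the optimal value of the original multi-stage program. Physically, reserve $\beta$ multiplies each energy capacity by $1+2\beta$, with half of the added capacity charged at the start. Line, voltage, generator and converter limits are unchanged.

Let $N$ be $n(T+1)$ plus the total number of stages and constraints. Constants denoted by $C$, and those in $O(\cdot)$, depend only on the bound for $\lambda\tau$.

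## 3 A Moment-based Algorithm

### 3.1 Relaxation and Policy

The relaxation has a vector $\bar a_s$ and a matrix $\Gamma_s$ with columns $\Gamma_{s1},\dots,\Gamma_{sn}$ for each stage. It has a vector $\mu_t$ and a symmetric matrix $Z_t$ for each node. Whenever a stage $s$ appears in a formula, $t$ denotes its start node. Put
$$
K_s=D_s\Gamma_s,\qquad \zeta_s=\mu_t+D_s\bar a_s-\mu_{s^+}.
$$
The relaxation minimizes
$$
\sum_s\pi_s\,c_s^\top\bar a_s \tag{2a}
$$
subject to
$$
\bar a_s\pm\Gamma_{sb}\in\mathcal A_s\qquad\text{for all }s\text{ and }b=1,\dots,n, \tag{2b}
$$
$$
\mu_0=w_0,\qquad \mu_t\in[0,1]^n,\qquad Z_t\in[-1,1]^{n\times n}, \tag{2c}
$$
and, for $u=1,\dots,T$,
$$
\sum_{s:\,s^+=u}\pi_s\zeta_s=0, \tag{2d}
$$
$$
E_u:=\sum_{s:\,s^+=u}\pi_s\Big(Z_t+K_s+K_s^\top+\zeta_s\zeta_s^\top+\tfrac1nK_sK_s^\top-Z_u\Big)\preceq0. \tag{2e}
$$
For the network model, Schur complements turn (2) into a semidefinite program of polynomial size. We call a point *admissible* if it satisfies (2b)–(2d) and $E_u\preceq I/T$ for all $u$.

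**Proposition 1.** *Under A.1–A.4, the optimal value of (2) is at most $z_0$.*

*Proof.* Take any policy with reserve zero. Let $\mu_t$ and $Z_t$ be the mean and covariance of $w$ given that node $t$ is visited. Then (2c) holds. By A.1, these moments do not change if we also condition on the stage $s$ drawn at $t$. Under that conditioning, set
$$
\bar a_s=\mathbb E\,a,\qquad \Gamma_s=\mathbb E\,[a(w-\mu_t)^\top].
$$
The weights $1\pm(w_b-\mu_{tb})$ are nonnegative and have mean one. Hence $\bar a_s\pm\Gamma_{sb}$ is an average of feasible actions, which gives (2b).

Let $r=D_s(a-\bar a_s)$. The deviation from $\mu_{s^+}$ at the end of the stage is $(w-\mu_t)+r+\zeta_s$. Its mean is $\zeta_s$, and its second moment is
$$
Z_t+K_s+K_s^\top+\zeta_s\zeta_s^\top+\mathbb E\,rr^\top .
$$
For every $\theta$,
$$
|K_s^\top\theta|^2=\big|\mathbb E[(\theta^\top r)(w-\mu_t)]\big|^2\le n\,\mathbb E(\theta^\top r)^2 .
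$$
Thus $K_sK_s^\top/n\preceq\mathbb E\,rr^\top$. Averaging over the stages that end at $u$ gives (2d) and (2e). The objective equals the expected cost of the policy. □

Linear regression of the action on the state would use the gain $\Gamma_sZ_t^{-1}$, which need not give feasible actions. We add a large multiple of the identity to $Z_t$. This weakens the gain and leaves (2e) unchanged.

For $\varepsilon\in(0,1]$ and a sufficiently large constant $\kappa$, set
$$
p=\lceil3\ln(3N\bar C/\varepsilon)\rceil,\qquad \sigma^2=\kappa^2p\tau n,\qquad S_t=\sigma^2I+Z_t,\qquad \beta=3C_0\kappa p\tau\sqrt n+1,
$$
where $C_0$ is the constant of Lemma 3 below.

**Algorithm 1: Safeguarded affine policy**

1. Compute an admissible point of (2).
2. At node $t$ with charge $w$, observe the stage $s$ and form
$$
a=\bar a_s+\Gamma_sS_t^{-1}(w-\mu_t). \tag{3}
$$
3. If $a\in\mathcal A_s$ and $\max_b|w_b-\mu_{tb}|\le\beta-1$, execute $a$ and repeat Step 2 at the next node. Otherwise use idle actions until the end of the horizon.

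By A.4, this policy is always feasible and has reserve $\beta$. It remains to bound its cost.

### 3.2 Performance Guarantee

It is convenient to draw a stage independently at every node, whether or not the node is visited. If the draws at $u-\tau,\dots,u-1$ all have length one, every path that starts at or before $u$ visits $u$. Negative indices are ignored here. In particular,
$$
\pi_u\ge\varrho:=e^{-\lambda\tau}.
$$

The first lemma handles the random stage lengths. Fix a node $U$. In the lemma, sums and maxima range over the stages that start before $U$.

**Lemma 2.** *Assume A.1 and attach a Euclidean vector $g_s$ to each stage. Define $\psi_t=0$ for $t\ge U$, and for $t<U$ define*
$$
\psi_t=\sum_{s\in\mathcal S_t}q_s(g_s+\psi_{s^+}),\qquad d_s=g_s+\psi_{s^+}-\psi_t .
$$
*Then $\sum_{s\in\mathcal S_t}q_sd_s=0$, and*
$$
\max_s|d_s|\le C\tau\max_s|g_s|,\qquad \sum_sq_s|d_s|^2\le C\tau\sum_sq_s|g_s|^2 .
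$$

*Proof.* The first identity is immediate. Put $\bar g_u=\sum_{s\in\mathcal S_u}q_sg_s$. Then
$$
\psi_v=\sum_{u<U}\mathbb P(\text{the path from }v\text{ visits }u)\,\bar g_u .
$$
Run two paths from $v,v'\in[t,t+\tau]$ with the same draws. They have merged after any block of $\tau$ draws of length one that begins at or after $t+\tau$. Their probabilities of visiting $t+j$ therefore differ by at most
$$
k_j=(1-\varrho)^{\max(\lfloor j/\tau\rfloor-1,\,0)},\qquad\text{and}\qquad \sum_{j\ge0}k_j\le 2\tau/\varrho .
$$
Consequently $|\psi_v-\psi_{v'}|\le B_t:=\sum_{t\le u<U}k_{u-t}|\bar g_u|$. This proves the bound on the maximum.

The mean minimizes the expected squared distance, and a stage is longer than one period with probability at most $\lambda$. Hence
$$
\sum_{s\in\mathcal S_t}q_s|d_s|^2\le\sum_{s\in\mathcal S_t}q_s|g_s+\psi_{s^+}-\psi_{t+1}|^2\le2\sum_{s\in\mathcal S_t}q_s|g_s|^2+2\lambda B_t^2 .
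$$
Young's convolution inequality gives $\sum_tB_t^2\le(2\tau/\varrho)^2\sum_sq_s|g_s|^2$. Finally, $\lambda\tau^2=O(\tau)$. □

Now consider rule (3) without the safeguard, whether or not its actions are feasible. Let $x_t=w-\mu_t$ if node $t$ is visited, and $x_t=0$ otherwise. Along the realized path,
$$
x_0=0,\qquad x_{s^+}=(I+F_s)x_t+\zeta_s,\qquad F_s=K_sS_t^{-1}. \tag{4}
$$
By A.1, (2d) and induction,
$$
\mathbb E\,x_t=0\quad\text{for all }t. \tag{5}
$$
The next lemma is the main estimate. It controls every direction of $x_t$ at every time.

**Lemma 3.** *Assume A.1–A.4. There are constants $\kappa_0$ and $C_0$ such that, for every admissible point and every $\kappa\ge\kappa_0$,*
$$
\mathfrak M:=\max_{t}\max_{|\theta|=1}\|\theta^\top x_t\|_p\le C_0\,\kappa p\tau\sqrt n .
$$

*Proof.* The quantity $\mathfrak M$ is finite because there are finitely many scenarios. All constants below are independent of $\kappa$.

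By (2b) and A.4, the entries of $K_s$ lie in $[-1,1]$. Thus $\|K_s\|\le n$. Also $\|Z_t\|\le n$ and $|\zeta_s|\le2\sqrt n$. Take $\kappa$ large enough that $\varrho\sigma^2\ge4n$. Then $S_t\succeq\sigma^2I/2$. The matrix
$$
M_s=S_t+K_s+K_s^\top+\zeta_s\zeta_s^\top+\tfrac1nK_sK_s^\top
$$
satisfies $\|M_s\|\le3\sigma^2$. Since $S_t^{-1}\preceq I/(2n)$, it also satisfies
$$
M_s\succeq(I+F_s)S_t(I+F_s)^\top+\zeta_s\zeta_s^\top+\tfrac1{2n}K_sK_s^\top. \tag{6}
$$
Admissibility means that
$$
\sum_{s:\,s^+=u}\pi_sM_s\preceq\pi_uS_u+I/T. \tag{7}
$$

*Step 1: an energy inequality.* Fix $U\ge1$ and a unit vector $\theta$. Define deterministic vectors by $\theta_t=\theta$ for $t\ge U$ and
$$
\theta_t=\sum_{s\in\mathcal S_t}q_s(I+F_s)^\top\theta_{s^+}\qquad(t<U).
$$
Put $\Theta=\max_{t<U}|\theta_t|$ and
$$
h_t=\pi_t\theta_t^\top S_t\theta_t,\qquad \phi_s=\pi_s\theta_{s^+}^\top M_s\theta_{s^+}\ge0,\qquad \delta_s=(\theta_{s^+}^\top\zeta_s)^2+\tfrac1{2n}|K_s^\top\theta_{s^+}|^2 .
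$$
For nodes before $U$, inequality (6) with Jensen's inequality, and inequality (7), give respectively
$$
\sum_{s\in\mathcal S_t}\phi_s\ge h_t+\sum_{s\in\mathcal S_t}\pi_s\delta_s,\qquad \sum_{s:\,s^+=u}\phi_s\le h_u+\Theta^2/T .
$$
The stages with $t<U\le s^+$ have total probability one, so their values $\phi_s$ sum to at most $3\sigma^2$.

Fix $v<U$ and sum the first inequality over $v\le t<U$. Each stage in that sum ends either strictly between $v$ and $U$, or at or after $U$. Applying the second inequality and cancelling gives
$$
h_v+\sum_{v\le t<U}\ \sum_{s\in\mathcal S_t}\pi_s\delta_s\le3\sigma^2+\Theta^2 .
$$
Since $h_v\ge\varrho\sigma^2|\theta_v|^2/2$, choosing $v$ to attain $\Theta$ yields $\Theta^2\le12/\varrho$. Choosing $v=0$ then yields
$$
\sum_sq_s\delta_s\le C\sigma^2, \tag{8}
$$
where sums over $s$ again cover the stages that start before $U$.

*Step 2: a martingale representation.* Apply Lemma 2 to $g_s=F_s^\top\theta_{s^+}=S_t^{-1}K_s^\top\theta_{s^+}$. We have $|g_s|\le Cn/\sigma^2$, and (8) gives $\sum_sq_s|g_s|^2\le Cn/\sigma^2$. The associated potential is $\theta_t-\theta$. The vectors $\gamma_s=(I+F_s)^\top\theta_{s^+}-\theta_t$ therefore satisfy
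$$
\max_s|\gamma_s|\le C\tau n/\sigma^2,\qquad \sum_sq_s|\gamma_s|^2\le C\tau n/\sigma^2. \tag{9}
$$
Apply Lemma 2 again to the scalars $g_s=\theta_{s^+}^\top\zeta_s$. Call the potential $\psi_t$ and the increments $\alpha_s$. Then
$$
\max_s|\alpha_s|\le C\tau\sqrt n,\qquad \sum_sq_s\alpha_s^2\le C\tau\sigma^2. \tag{10}
$$
Follow $\theta_t^\top x_t+\psi_t$ along the realized path until the first node at or after $U$. By (4), its increment on stage $s$ is
$$
\gamma_s^\top x_t+\alpha_s ,
$$
which has conditional mean zero. It is thus a martingale, and its final value is $\theta^\top x_U$ whenever $U$ is visited. By (5), its mean is $\sum_{s:\,t<U\le s^+}\pi_s\theta^\top\zeta_s$, which is at most $2\sqrt n$ in absolute value.

*Step 3: closing the estimate.* We use the Burkholder–Rosenthal inequality in the form of Pinelis (1994). For martingale differences $\xi_j$ and $p\ge2$, with an absolute constant $C$,
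$$
\Big\|\sum_j\xi_j\Big\|_p\le C\sqrt p\,\Big\|\sum_j\mathbb E[\xi_j^2\mid\mathcal F_{j-1}]\Big\|_{p/2}^{1/2}+Cp\,\big\|\max_j|\xi_j|\big\|_p. \tag{11}
$$
By Minkowski's inequality, (9) and (10), the sum of our conditional variances has $L_{p/2}$ norm at most
$$
2\sum_sq_s\big(|\gamma_s|^2\mathfrak M^2+\alpha_s^2\big)\le C\tau\big(n\mathfrak M^2/\sigma^2+\sigma^2\big).
$$
Since $p\ge\ln N$, the largest increment has $L_p$ norm at most
$$
N^{1/p}\max_s\big(|\gamma_s|\mathfrak M+|\alpha_s|\big)\le C\tau\big(n\mathfrak M/\sigma^2+\sqrt n\big).
$$
Substitute $\sigma^2=\kappa^2p\tau n$ and maximize over $U$ and $\theta$. We obtain
$$
\mathfrak M\le C(\kappa^{-1}+\kappa^{-2})\,\mathfrak M+C\kappa p\tau\sqrt n .
$$
For large $\kappa$ the first coefficient is at most $1/2$, which proves the lemma. □

**Theorem 4.** *Assume A.1–A.4. For any admissible point with objective value $\hat z$, Algorithm 1 has reserve*
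$$
\beta=O\big(\tau\sqrt n\,\log(N\bar C/\varepsilon)\big)
$$
*and expected cost at most $\hat z+\varepsilon$. In particular, an optimal solution of (2) gives expected cost at most $z_0+\varepsilon$.*

*Proof.* Write $y_t=S_t^{-1}x_t$. For every fixed $h\in[-1,1]^n$, Lemma 3 gives
$$
\|h^\top y_t\|_p\le\frac{2\sqrt n}{\sigma^2}\,\mathfrak M\le\frac{2C_0}{\kappa}\le\frac19, \tag{12}
$$
provided $\kappa\ge18C_0$.

Consider one constraint $Aa\in\mathcal C$ of stage $s$, and let $g_b=A\Gamma_{sb}$. Among $g_1,\dots,g_n$, choose a basis $g_{b_1},\dots,g_{b_k}$ of their span with maximum volume. Here $k\le3$. By Cramer's rule, $g_b=\sum_ih_{ib}g_{b_i}$ with $|h_{ib}|\le1$. The action (3) therefore satisfies
$$
Aa=A\bar a_s+\sum_{i\le k}(h_i^\top y_t)\,g_{b_i}.
$$
By (2b), $A\bar a_s\pm g_b\in\mathcal C$ for every $b$. So $Aa\in\mathcal C$ whenever $|h_i^\top y_t|\le1/3$ for all $i$.

By (12) and Markov's inequality, each of these conditions fails with probability at most $3^{-p}$. By Lemma 3, so does each condition $|x_{tb}|\le\beta-1$. There are at most $3N$ conditions. The event $\mathcal B$ that any of them fails thus has
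$$
\mathbb P(\mathcal B)\le3N\,3^{-p}\le\Big(\frac{\varepsilon}{3N\bar C}\Big)^2. \tag{13}
$$
Outside $\mathcal B$, the safeguard is never triggered.

Let $J$ be the total cost of rule (3) without the safeguard. By (5) and A.1, $\mathbb EJ=\hat z$. Constraint (2b) gives $|c_s^\top\Gamma_{sb}|\le\bar C$, so (12) gives $\|J\|_2\le2N\bar C$. Algorithm 1 pays $J$ outside $\mathcal B$ and at most $T\bar C$ on $\mathcal B$. By the Cauchy–Schwarz inequality, its expected cost is at most
$$
\hat z+3N\bar C\sqrt{\mathbb P(\mathcal B)}\le\hat z+\varepsilon .\qquad\square
$$

The policy does not lower its cost by draining the added capacity. Without the safeguard, the expected final charge is exactly $\mu_T\in[0,1]^n$. By Lemma 3 and (13), the safeguard changes each coordinate of this expectation by at most $(1+2\beta)\sqrt{\mathbb P(\mathcal B)}\le\beta\varepsilon$.

**Corollary 5.** *Assume A.1–A.4, rational data and explicitly given polytopes $\mathcal A_s$. Let $\beta$ be as in Theorem 4. In deterministic time polynomial in the input size and $\log(1/\varepsilon)$, one can compute a number $\hat z$ with*
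$$
z_\beta-\varepsilon\le\hat z\le z_0+\varepsilon, \tag{14}
$$
*and a policy with reserve $\beta$ and expected cost at most $z_0+2\varepsilon$.*

*Proof.* Constraints (2b)–(2d) define a rational polytope. Minimize over it the convex function
$$
\sum_s\pi_sc_s^\top\bar a_s+T(T\bar C+1)\max\big\{0,\ \max_u\lambda_{\max}(E_u)\big\}.
$$
For a finite convex function that can be evaluated to any accuracy in polynomial time, the ellipsoid method finds an $\varepsilon$-optimal point of a rational polytope in polynomial time (Grötschel et al. 1988).

By Proposition 1, the minimum is at most $z_0\le T\bar C$. Both terms are nonnegative. The point found is therefore admissible, and its objective value is at most $z_0+\varepsilon$. Now apply Theorem 4. □

Discs and quadratic costs can be replaced by polyhedral descriptions whose size is logarithmic in the inverse accuracy (Ben-Tal and Nemirovski 2001). Failure probabilities enter the running time only through their bit length, so rare failures need no special treatment.

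### 3.3 Discrete Recovery Decisions

An outage may offer several options, such as which crew to send or which switches to operate. We model this by letting $\mathcal A_s$ be a union of polytopes, one per option. The stage remains a fixed recovery window, within which the options may restore service at different times.

**Theorem 6.** *Assume A.1, A.2 and A.4, with rational data, and let every $\mathcal A_s$ be an explicitly listed union of polytopes. In time polynomial in the input size and $\log(1/\varepsilon)$, one can construct a randomized policy with reserve $O(\tau\sqrt n\log(N\bar C/\varepsilon))$ and expected cost at most $z_0+3\varepsilon$.*

*Proof.* Replace each union $\bigcup_k\mathcal A_s^k$ by its convex hull formulation (Balas 1979), with weights $\nu_k\ge0$ summing to one and variables $a^k\in\nu_k\mathcal A_s^k$. This does not increase the optimal cost. Take $N$ to be the size of this formulation, and simulate the policy of Corollary 5 for it in the background.

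For the analysis, condition on the realized sequence of stages. At each step the simulation then supplies fixed weights $\nu_k$ and, for $\nu_k>0$, feasible actions $a^k/\nu_k$ with costs $c_k$. Let $r_k$ be the change in charge under action $k$ minus the weighted average change. Then $\sum_k\nu_kr_k=0$ and $|r_k|\le2\sqrt n$. Put
$$
G=\sum_k\nu_kr_kr_k^\top,\qquad \chi=\kappa^2pn .
$$

Maintain a vector $f$, initially zero. Call a step *regular* if $|r_k^\top f|\le\chi$ for all $k$.

- In a regular step, select $k$ with probability $\nu_k(1-r_k^\top f/\chi)$ and add $r_k$ to $f$.
- Otherwise, select $k$ with probability $\nu_k$ and add $r_k-Gf/\chi$ to $f$.

In both cases the new vector is $(I-G/\chi)f+\xi$. Here $\xi$ is a martingale difference with $|\xi|\le4\sqrt n$ and conditional covariance at most $2G$. In particular $\mathbb Ef=0$.

Since $0\preceq G\preceq\chi I$, we have
$$
|(I-G/\chi)\theta|^2\le|\theta|^2-\theta^\top G\theta/\chi .
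$$
Unroll the recursion for a unit vector $\theta$. This writes $\theta^\top f$ as a sum of martingale differences bounded by $4\sqrt n$, whose conditional variances telescope to at most $2\chi$. Inequality (11) gives $\|\theta^\top f\|_p\le C\kappa p\sqrt n$. For large $\kappa$, it follows that $\|r_k^\top f/\chi\|_p\le1/3$.

Execute the selected actions until a step is irregular or a coordinate of $f$ exceeds $3C\kappa p\sqrt n$ in absolute value. Idle from then on. The probability of stopping obeys the bound (13). Before stopping, the true charge is the simulated charge plus $f$, which proves the reserve bound.

The conditional expected cost of a selected action is
$$
\sum_k\nu_kc_k\big(1-\mathbf 1_{\text{regular}}\,r_k^\top f/\chi\big).
$$
Because $\mathbb Ef=0$, its expectation exceeds $\sum_k\nu_kc_k$ by at most $\bar C\sqrt{\mathbb P(\text{irregular})}$. Summing over at most $T$ steps and adding the expected cost of idling gives an excess of at most $\varepsilon$. □

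## 4 Hardness Below the Threshold

The reduction has three parts. We encode a quantified formula as a linear system that must be solved online. We then build a radial network whose batteries record the residuals of that system. Finally, we repeat the system so that unavoidable residuals overflow any reserve of order $n^{1/2-\eta}$.

### 4.1 An Online Linear System

An *online system* consists of equations $A\xi=d$, where $A\in\{0,1\}^{m\times m}$ and $d\in\{0,\dots,m\}^m$. The variables $\xi_1,\dots,\xi_m$ are set in order. Designated variables are independent fair coins in $\{0,1\}$. A possibly randomized strategy chooses each other variable in $[0,1]$, knowing the earlier ones.

**Lemma 7.** *A quantified Boolean formula can be converted in polynomial time into an online system with the following properties. If the formula is true, some strategy always achieves $A\xi=d$. If it is false, every strategy has*
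$$
\mathbb E\sum_i|(A\xi-d)_i|\ge\frac1{2m}.
$$

*Proof.* Take the formula in prenex conjunctive normal form, with at most three literals per clause. We may assume that each variable occurs at most three times. To arrange this, replace its occurrences by innermost existential copies, tied to the original by a cycle of implications.

*The interactive proof.* We recall the protocol of Shamir (1992) in the form of Shen (1992). Start from the polynomial $1$ and multiply by the clause polynomials $1-\prod(1-\text{literal})$, one at a time. Then process the quantifiers from the inside out. Before each quantifier, linearize every variable in turn.

Write $f^0$ and $f^1$ for the restrictions of $f$ to $x_j=0$ and $x_j=1$. Linearization, universal quantification and existential quantification of $x_j$ replace $f$ by
$$
(1-x_j)f^0+x_jf^1,\qquad f^0f^1,\qquad f^0+f^1-f^0f^1, \tag{15}
$$
respectively. We obtain polynomials $f_M=1,f_{M-1},\dots,f_0$, with $M$ polynomial in the input size. Each has degree at most three in each variable, and $f_0$ is the truth value of the formula. We work over a field $\mathbb F$ whose size is a power of two between $6M$ and $12M$.

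Round $i$ begins with a point $x$ and a claimed value $v$ for $f_{i-1}(x)$. Initially $x=0$ and $v=1$. A prover names a univariate polynomial $g$ of degree at most three. A uniform $\rho_i\in\mathbb F$ is then drawn, and the new claim is $g(\rho_i)$.

- If $f_{i-1}$ arises from $f_i$ by an operation in (15), that operation applied to $g(0)$, $g(1)$ and $x_j$ must give $v$. Afterwards $x_j$ is replaced by $\rho_i$.
- If $f_{i-1}$ is $f_i$ times a clause polynomial, then $g$ must be a constant whose product with the clause value at $x$ is $v$. The point $x$ is unchanged.

A correct claim can always be kept correct by naming the true restriction or value of $f_i$. If a claim is wrong, every permitted $g$ differs from that choice. The next claim is then wrong with probability at least $1-3/|\mathbb F|$.

*The linear system.* A *move* $\ell$ in round $i$ consists of a claim, presumed values for the at most three coordinates of $x$ that the test reads, and a polynomial $g_\ell$ that passes the test. Coordinates not yet replaced must be presumed zero. There are at most $|\mathbb F|^8$ moves.

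For round $i$, introduce variables $u_{i\ell}$, then coins for the bits of $\rho_i$, then variables $u_{i\ell\rho}$ for $\rho\in\mathbb F$. Impose, for all $v$ and $\ell$,
$$
\sum_{\ell\text{ with claim }v}u_{i\ell}=\sum_{(\ell',\rho):\,g_{\ell'}(\rho)=v}u_{i-1,\ell',\rho},\qquad \sum_\rho u_{i\ell\rho}=u_{i\ell}. \tag{16}
$$
For $i=1$, the first right-hand side is $\mathbf 1\{v=1\}$. At the end, require that the variables $u_{M\ell\rho}$ with $g_\ell(\rho)\ne1$ sum to zero.

The variable $u_{i\ell}$ presumes values for certain earlier coins, and $u_{i\ell\rho}$ presumes $\rho_i=\rho$. For each presumed bit, require that the variable is at most the coin if the bit is one, and at most one minus the coin otherwise. A variable with a wrong presumption is then bounded by the violation of one of its own inequalities.

If the formula is true, the indicators of the honest prover's play satisfy all constraints. Suppose it is false. Let $W_i$ be the sum of the $u_{i\ell\rho}$ for which $g_\ell(\rho)$ differs from the true value of $f_i$ at the actual point after round $i$. Set $W_0=1$.

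By the first equation in (16), the moves of round $i$ with a wrong claim and correct presumptions have total weight at least $W_{i-1}$, less violations. These weights are fixed before $\rho_i$ is drawn. By the second equation, each such weight passes to $u_{i\ell\rho_i}$, again less violations. No constraint is charged twice. If $\epsilon_i$ is the total violation in round $i$, we conclude that
$$
\mathbb EW_i\ge(1-3/|\mathbb F|)\,\mathbb EW_{i-1}-\mathbb E\epsilon_i .
$$
Since $f_M=1$, the final equation is violated by $W_M$. The expected total violation is therefore at least $1-3M/|\mathbb F|\ge1/2$.

*Normal form.* Append a slack variable for each inequality. Then append a variable $\xi'$ and an equation $\xi+\xi'=1$ for each variable $\xi$, and replace every term $-\xi$ by $\xi'-1$. All coefficients are now zero or one. Pad the system to the required square form. The old total violation is at most $m$ times the new one, and the honest strategy extends to the new variables. □

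### 4.2 A Radial Network That Records Residuals

Only demands will vary over time. The network has two hubs, $h_+$ and $h_-$, with $V_{h_+}\in[2,3]$ and $V_{h_-}\in[1,2]$. Every other bus has its voltage fixed at $V=2$. Write $\xi=V_{h_+}-2\in[0,1]$.

Generation and converter capacity are free, ramp limits are slack, the time step is one, and mismatch costs one per unit. Each hub has a base load and a generator large enough to supply or absorb all flows described below. Lines and converters have rating two unless stated otherwise.

**Switches.** By (1), a line with $R=0$ and $X=1/2$ between two fixed-voltage buses carries only active power. A *P-switch* consists of two such lines in series, each of rating one. With no demand at the middle bus it is *closed*, and it acts as a single line.

To *block* the switch, add active demand $2$ at the middle bus and $-1$ at both ends. Both lines must then feed the middle bus at full rating, so the switch acts as if it were absent. A *Q-switch* is the same with $R=1/2$, $X=0$ and reactive demands. In either state, mismatch at the middle bus is equivalent to mismatch of the same total magnitude at the ends.

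**Inverter.** Join the hubs through one intermediate bus by two lines with $R=0$ and $X=1/2$. Reactive balance at that bus gives $V_{h_-}-2=-\xi$.

**Batteries.** Each battery belongs to one hub $h_\pm$. Its *tap bus* is joined to that hub by a line with $R=X=1/2$, so the flow into the tap satisfies $P+Q=\pm\xi$. From the tap, a P-switch leads to the battery's bus. A Q-switch leads to a generator with zero active output and reactive range $[-1,1]$.

If the P-switch is closed and the Q-switch is blocked, the battery receives $\pm\xi$. In the opposite setting it receives nothing, and $\xi$ is unrestricted. A demand at the battery's bus adds a known offset. The battery is lossless, although the relaxed efficiency constraint lets it discard energy.

**Coin.** One more bus is joined to $h_+$ by a line with $R=0$ and $X=1/2$, so it receives reactive power $\xi$. It has reactive demand one, and a generator with zero active output and reactive output fixed at one. This generator is the only component that can fail. It fails independently in each period with probability $1/2$, and each outage lasts one period.

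A Q-switch connects this bus to a generator with reactive range $[-1,1]$. Blocking the switch forces $\xi$ to equal the failure indicator. Closing it leaves $\xi$ free, whether or not there is a failure.

The resulting graph is a tree. In each period, the demands select whether $\xi$ is a coin or a decision, and which batteries receive $\pm\xi$.

These relations are stable under mismatch. Define the period's *recorded variable* as the failure indicator in a coin period, and as $V_{h_+}-2$ otherwise. Each battery's intake differs from the value prescribed by the recorded variable by at most the total mismatch in that period. Indeed, the difference is bounded by the mismatches in the coin gadget, the inverter and that battery's own gadget, each counted once.

### 4.3 Amplification

**Theorem 8.** *Fix $\eta\in(0,1/2)$ and let $\beta=n^{1/2-\eta}$. For the networks of Section 4.2, it is PSPACE-hard to distinguish $z_0=0$ from $z_\beta\ge1$. This holds with $O(n)$ buses, $T\le n$ and $\tau=1$.*

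*Consequently, computing a number that satisfies (14) with $\varepsilon=1/3$ is PSPACE-hard. Unless $\mathrm{PSPACE}=\mathrm{BPP}$, no polynomial-time policy with reserve $\beta$ attains expected cost at most $z_0+1/3$ on all these instances.*

*Proof.* Take the system $(A,d)$ of Lemma 7. Let $k$ be the least power of two with $k\ge(3m)^{4/\eta}$. Let $H$ be the Sylvester–Hadamard matrix of order $k$. Its rows $H_0,\dots,H_{k-1}$ are orthogonal, and $H_0$ consists of ones. Put $B_{rj}=(1+H_{rj})/2\in\{0,1\}$.

Use $n=2mk$ batteries, indexed by $(i,j,\pm)$. Here $i$ is an equation, $j$ is a column of $H$, and the sign names the hub. In physical units, each battery has capacity $2m$ and initial charge $m$.

Play the online system once for each $r=1,\dots,k-1$, using one period per variable. In the period of variable $\xi_{rl}$, choose the demands so that battery $(i,j,\pm)$ has prescribed intake
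$$
\pm B_{rj}\big(A_{il}\,\xi_{rl}-d_i/m\big).
$$
Let $e_r=A\xi_r-d$ be the residual of repetition $r$. The prescribed intake over the horizon is $\pm Y_{ij}$, where
$$
Y_{ij}=\sum_{r=1}^{k-1}B_{rj}\,e_{ri}.
$$

If the formula is true, the honest strategy returns every battery to charge $m$ after each repetition. Within a repetition the charge moves by at most $m$. No mismatch is needed, so $z_0=0$.

Suppose the formula is false. Take any policy with reserve $\beta$, and let $L$ be its total mismatch. Its recorded variables form a strategy in each repetition, so Lemma 7 gives
$$
\mathbb E\sum_{r,i}|e_{ri}|\ge\frac{k-1}{2m}\ge\frac{k}{4m}.
$$
For $r\ge1$, the vector $(Y_{ij})_j$ has coefficient $e_{ri}/2$ on $H_r$. Hence $\sum_jY_{ij}^2\ge(k/4)\sum_re_{ri}^2$. Averaging over $(i,j)$ and applying the Cauchy–Schwarz inequality gives
$$
\max_{i,j}|Y_{ij}|\ge\Big(\frac1{4m}\sum_{r,i}e_{ri}^2\Big)^{1/2}\ge\frac1{2m\sqrt k}\sum_{r,i}|e_{ri}| .
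$$

The final charge of battery $(i,j,\pm)$ is at most $m\pm Y_{ij}+L$ and at least $-2m\beta$. Using both signs gives $L\ge\max|Y_{ij}|-m-2m\beta$. Since also $\max|Y_{ij}|\le mk$,
$$
\mathbb E\min\{L,mk\}\ \ge\ \frac{\sqrt k}{8m^2}-m-2m(2mk)^{1/2-\eta}\ \ge\ 1 .
$$
For the last step, note that $\sqrt k\ge k^\eta\ge81m^4$. The third term is therefore at most $\sqrt k/(16m^2)$, and $\sqrt k/(16m^2)\ge m+1$. Thus $z_\beta\ge1$.

The construction takes polynomial time for fixed $\eta$, and deciding quantified Boolean formulas is PSPACE-complete. A number satisfying (14) is at most $1/3$ in the first case and at least $2/3$ in the second.

Finally, suppose a polynomial-time policy as in the statement exists. Polynomially many simulations estimate $\mathbb E\min\{L,mk\}$ well enough to separate $1/3$ from $1$. This decides the formula in BPP. □

The proof is unchanged if every disc constraint is replaced by its enclosing square. The hard instances can therefore be taken to be rational and polyhedral. They satisfy A.1–A.4 with $N$ and $\bar C$ polynomial in $n$. On this single family, problem (14) with $\varepsilon=1/3$ is PSPACE-hard at reserve $n^{1/2-\eta}$, and solvable in deterministic polynomial time at reserve $O(\sqrt n\log n)$.

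## 5 Conclusions

For memoryless $N-1$ disruptions with bounded recovery times, and stages linked only by batteries, we have determined the exponent of the storage reserve at which multi-stage optimal power flow becomes tractable. Below exponent $1/2$ the problem is PSPACE-hard, even with linear recourse on a tree. At exponent $1/2$, up to a logarithm, one convex program and an affine rule match the original optimal cost to within $\varepsilon$. Listed discrete recovery options do not move the threshold.

These are worst-case asymptotic results. The constants are not optimized, we report no numerical tests, and the bound is not a sizing recommendation for small feeders. The hard instances rely on fixed voltages and on lines with zero resistance or reactance. Networks with wide voltage bands may admit a smaller reserve.

The algorithm also leaves two features of the original model open. One is binding ramp limits, which carry information between stages outside the batteries. The other is failure laws with long memory, for which Lemma 2 need not hold. Closing the gap between $n^{1/2-\eta}$ and $\sqrt n\log n$ is a further question.
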